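# Worst-Case Noise Limits of Continuous Attitude Estimation for Multi-agent Systems on $SO(3)$: An Exact Law on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of almost global convergence survives worst-case measurement errors. We consider $N$ agents on a tree, with uniformly random initial attitudes and relative attitude measurements that are wrong by at most $\varepsilon<\pi/2$. The measurement errors may depend on the initial attitudes. An observer is called continuous if its estimates start from a fixed value and move on $SO(3)$ continuously in time and in the data. It may be centralized and of any order. For every such observer and every prescribed time, the measurement errors can make the estimation error at least $\pi-\varepsilon$ on as many edges as are obtained by selecting each edge independently with probability $p=(\varepsilon+\sin\varepsilon)/\pi$. This comparison holds for every increasing property of edge sets. It is attained by an observer without auxiliary states that relays corrections from parent to child. In particular, the largest robust basin of a continuous observer has measure exactly $(1-p)^{N-1}$. Covering all initial attitudes by such basins takes $(1-p)^{-(N-1)}$ observers, up to a factor $O(N\log N)$. On a connected graph with cycles, the lower bound holds along every spanning tree, with $\varepsilon/2$ in place of $\varepsilon$ in $p$. The main tool is a sharp inequality between the volume of a tube in $SO(3)$ and the probability that a random geodesic meets its core.

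## I. INTRODUCTION

Vehicles that measure only their own angular velocities and their relative attitudes can estimate their orientations up to a common rotation. When the estimates serve as feedback, they should be valid rotation matrices at all times and should not jump. This leads to observers that evolve on $SO(3)$, where continuous time-invariant vector fields cannot be globally asymptotically stable [2], [3].

Boughellaba and Tayebi [1] gave two observers for tree graphs. The first is smooth and converges from almost every initial condition. The second uses one switching variable per edge and converges from all of them. Almost global and hybrid designs on trees have since been developed for attitude and pose synchronization [4], [5], [6]. Since the two guarantees differ by a null set, one may ask whether a better continuous observer could make switching unnecessary in practice.

The usual argument for switching is qualitative: near the exceptional set, small measurement errors can prevent convergence [7], [8], [9]. In the other direction, under suitable hypotheses, almost global convergence survives each fixed small disturbance in a practical sense [10]. Quantitative forms of topological obstructions have been obtained for the topology of the discontinuity set of a feedback [11] and for local feedback gains [12]. These works do not give the measure of the vulnerable initial conditions of a network, or the number of edges that can fail at once.

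On the geometric side, Gromov's waist theorem bounds the volume of tubes around fibers of maps on a sphere [13]. Akopyan, Hubard and Karasev [14] treat projective spaces and tori, and combine the Borsuk–Ulam theorem with Crofton's formula to bound Hausdorff measures. Bollobás, Kindler, Leader and O'Donnell [15] found the least number of vertices whose removal destroys all noncontractible cycles of a discrete torus with maximum-norm adjacency. That result is a discrete analogue of our bound for the failure of at least one edge. For two agents, the volume bound that we need also follows from spherical isoperimetry. For a network, we need tubes of fixed radius in a product of projective spaces, in every codimension up to the number of factors.

In this paper, we find the exact limit on trees. Call an edge *lost* if its estimation error is at least $\pi-\varepsilon$. Our contributions are the following.

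1. For every continuous observer and every prescribed time, worst-case errors of size $\varepsilon$ lose edges at least as badly as independent failures of probability $(\varepsilon+\sin\varepsilon)/\pi$ (Theorem 1). The proof rests on a sharp tube inequality on $SO(3)$ (Lemma 1) which, to our knowledge, is new.
2. One observer attains this bound for all times and all increasing properties, and brings every other edge down to the noise level (Theorem 2). Cycles can reduce the failure probability per edge of a spanning tree by at most a factor of two (Theorem 3).
3. For the smooth observer of [1], a single error signal makes the failure permanent (Theorem 4). We also determine, up to a factor $O(N\log N)$, how many continuous observers are needed to cover all initial conditions robustly (Theorem 5).

Section II fixes the notation and Section III states the problem. Section IV proves the lower bound and its sharpness. Section V contains the applications, Section VI gives numerical values, and Section VII concludes.

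## II. PRELIMINARIES

### A. Notations

For $u\in\mathbb R^3$, let $[u]^\times$ be the matrix of $y\mapsto u\times y$. For $B\in\mathbb R^{3\times3}$, define $\psi(B)\in\mathbb R^3$ by $[\psi(B)]^\times=(B-B^T)/2$. Then $\operatorname{tr}(B[u]^\times)=-2u^T\psi(B)$.

The distance $d(R,S)\in[0,\pi]$ on $SO(3)$ is the rotation angle of $R^TS$. It is invariant under left and right multiplication. A *half-turn* is a rotation of angle $\pi$. On $SO(3)^M$ we use $d(x,z):=\max_k d(x_k,z_k)$. For a compact set $Z$, its closed $\varepsilon$-neighborhood is denoted by $Z_\varepsilon$.

The Haar probability measure on $SO(3)$, or on $SO(3)^M$, is denoted by $\mu$. The rotation angle has density $(1-\cos\theta)/\pi$ under $\mu$. Hence the rotations of angle at least $\pi-\varepsilon$ have measure

$$p(\varepsilon):=\frac{\varepsilon+\sin\varepsilon}{\pi}. \tag{1}$$

We write $p$ for $p(\varepsilon)$.

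### B. Graph Theory

A tree on the agents $1,\dots,N$, with $N\ge2$, has $M:=N-1$ edges, indexed by $\mathcal M:=\{1,\dots,M\}$. We root it at agent $1$. Whenever edge $k$ is under discussion, $j$ is its parent end and $i$ is its child end.

A family $\mathcal U$ of subsets of $\mathcal M$ is *increasing* if it is closed under taking supersets. We write $\mathbb P_p(\mathcal U)$ for the probability that a random subset of $\mathcal M$, containing each edge independently with probability $p$, belongs to $\mathcal U$. For $\mathcal U=\{J:|J|\ge m\}$, this is the binomial tail $\mathbb P(\operatorname{Bin}(M,p)\ge m)$.

### C. Geodesics and Tori

A *geodesic* is a closed unit-speed curve

$$\gamma(s)=X\exp(s[u]^\times),\qquad s\in\mathbb R/2\pi\mathbb Z,\quad u\in\mathbb S^2 .$$

It represents the nontrivial element of $\pi_1(SO(3))=\mathbb Z_2$. A *random geodesic* is obtained by taking $X$ and $u$ independent and uniform. For compact $W\subset SO(3)$, let $h(W)$ be the probability that a random geodesic meets $W$.

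For $J\subset\mathcal M$, a *$J$-torus* is a product subset of $SO(3)^M$ whose $k$-th factor is a geodesic for $k\in J$ and a point for $k\notin J$.

## III. PROBLEM STATEMENT

The attitudes obey $\dot R_i=R_i[\omega_i]^\times$. Let $Q_k:=R_j^TR_i$ be the relative attitude on edge $k$.

**Assumption 1.** The interaction graph is a tree. This assumption is dropped in Section IV-D.

**Assumption 2.** The angular velocities $\omega_i$ are given continuous functions of time and are measured exactly.

**Assumption 3.** The measurement $Y_k$ of $Q_k$ is piecewise continuous and satisfies $d(Y_k(t),Q_k(t))\le\varepsilon$ for all $t\ge0$, where $0<\varepsilon<\pi/2$. Such measurements are called *admissible*.

The *configuration* is $x:=(Q_1(0),\dots,Q_M(0))\in SO(3)^M$. If the initial attitudes are independent and uniform, then $x$ has law $\mu$. Let $\dot\Phi_i=\Phi_i[\omega_i]^\times$ with $\Phi_i(0)=I_3$, so that $Q_k=\Phi_j^Tx_k\Phi_i$. For $z\in SO(3)^M$, define

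$$Y^z_k(t):=\Phi_j(t)^Tz_k\Phi_i(t). \tag{2}$$

These are the exact measurements of configuration $z$. Since $d(Y_k^z(t),Q_k(t))=d(z_k,x_k)$, they are admissible for $x$ whenever $d(x,z)\le\varepsilon$. We then call $Y^z$ an *offset* measurement. For agents at rest, an offset is a constant bias.

An *observer* is any rule that produces estimates $\hat R_i(t)\in SO(3)$ from the angular velocities and the measurements.

**Definition 1.** An observer is *continuous* if the $\hat R_i(0)$ do not depend on the measurements, and the estimates produced from $Y^z$ are jointly continuous in $(t,z)$.

Put $\hat Q_k:=\hat R_j^T\hat R_i$. The error on edge $k$ and the set of lost edges are

$$\theta_k(t):=d(\hat Q_k(t),Q_k(t)),\qquad \mathcal L(t):=\{k\in\mathcal M:\theta_k(t)\ge\pi-\varepsilon\}.$$

The angle $\theta_k$ is the rotation angle of the relative error $\bar R_k=\hat R_jQ_k\hat R_i^T$ used in [1].

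**Definition 2.** The *robust basin* of an observer is the set of configurations for which there is a time $T$ such that $\mathcal L(t)=\emptyset$ for all $t\ge T$ and all admissible measurements.

The problem is to determine how small $\mathcal L(t)$ can be kept, and how large the robust basin can be made, by a continuous observer.

**Remark 1.** Definition 1 covers every system of differential equations with a continuous right-hand side, unique solutions defined for all $t\ge0$, a fixed initial state, and estimates that are continuous functions of the state. The system may be time-varying and centralized, with arbitrary gains and auxiliary states. The definition excludes data-dependent switching, the algebraic assignment $\hat R_i=\hat R_jY_k$, and orthonormalization of auxiliary matrices that can become singular.

**Remark 2.** The requirement in Definition 2 is weak: it only asks for errors below $\pi-\varepsilon$. On the other hand, the analysis is worst-case, as in [7]–[9], so the measurement error may depend on the configuration. We make no claim about noise drawn independently of it.

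## IV. LIMITS OF CONTINUOUS ATTITUDE ESTIMATION

### A. A Tube Inequality

The first lemma says that a random ball meets any compact set at least as often as a certain mixture of a random point and a random geodesic.

**Lemma 1.** *For every compact $W\subset SO(3)$ and every $\varepsilon\in(0,\pi)$,*

$$\mu(W_\varepsilon)\ \ge\ (1-p)\,\mu(W)+p\,h(W). \tag{3}$$

*Equality holds for the set of half-turns.*

*Proof.* The set of half-turns has measure zero, meets every geodesic, and has an $\varepsilon$-neighborhood of measure $p$. This gives the equality case.

For the inequality, assume $W\neq\emptyset$ and let $f:=d(\cdot,W)$. By Rademacher's theorem, $f$ is differentiable almost everywhere. At such a point $X$, write

$$\frac{d}{ds}f\big(X\exp(s[u]^\times)\big)\Big|_{s=0}=u^T\nabla f(X).$$

Then $\|\nabla f(X)\|\le1$. Moreover, $\nabla f(X)=0$ if $X\in W$, since $f$ is minimal there.

*Step 1: an inequality along one geodesic.* Fix $r\in(0,\pi)$. For $0\le\rho<r$, define

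$$\varphi_r(\rho):=2\arcsin\frac{\sin(\rho/2)}{\sin(r/2)},\qquad 
\kappa_r(\rho):=\varphi_r'(\rho)=\frac{\cos(\rho/2)}{\sqrt{\cos^2(\rho/2)-\cos^2(r/2)}}\ge1 .$$

The function $\varphi_r$ increases from $0$ to $\pi$. Let $\gamma$ be a geodesic that meets $W$, and put $g:=f\circ\gamma$. We claim that

$$\int_{\{s:\ g(s)<r\}}\max\{1,\ \kappa_r(g(s))\,|g'(s)|\}\,ds\ \ge\ 2\pi . \tag{4}$$

If $g<r$ on the whole geodesic, this is immediate. Otherwise, start at a zero of $g$ and follow the geodesic in each direction until $g$ first reaches $r$. The two resulting arcs have disjoint interiors. On each of them, $\varphi_r\circ g$ is locally Lipschitz and goes from $0$ to $\pi$. Each arc therefore contributes at least $\pi$ to (4).

*Step 2: averaging over geodesics.* For a random geodesic and fixed $s$, the pair $(\gamma(s),u)$ has the same law as $(X,u)$. By Fubini's theorem, almost surely $g'(s)=u^T\nabla f(\gamma(s))$ for almost every $s$. Taking expectations in (4) gives

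$$h(W)\le\mathbb E\Big[\mathbf 1_{\{f(X)<r\}}\max\{1,\ \kappa_r(f(X))\,|u^T\nabla f(X)|\}\Big].$$

For a unit vector $n$, the variable $|u^Tn|$ is uniform on $[0,1]$. For $\kappa\ge1$,

$$\int_0^1\max\{1,\kappa c\}\,dc=\tfrac12(\kappa+\kappa^{-1}).$$

Since $\|\nabla f\|\le1$, and $\nabla f=0$ almost everywhere on $W$, we obtain

$$h(W)\le\mu(W)+\int_{\{0<f<r\}}\tfrac12\big(\kappa_r(f)+\kappa_r(f)^{-1}\big)\,d\mu . \tag{5}$$

*Step 3: averaging over $r$.* For $\alpha\in(0,\varepsilon/2)$, define $r(\alpha)\in(0,\varepsilon)$ by

$$\cos\frac{r(\alpha)}2=\frac{\cos(\varepsilon/2)}{\cos\alpha}.$$

We integrate (5), with $r=r(\alpha)$, against the weight $\frac4\pi\cos^2\alpha\,d\alpha$. The total weight is

$$\frac4\pi\int_0^{\varepsilon/2}\cos^2\alpha\,d\alpha=\frac{\varepsilon+\sin\varepsilon}{\pi}=p .$$

A point with $f\ge\varepsilon$ contributes nothing to the last term of (5). Consider a point with $f=\rho\in(0,\varepsilon)$, and define $\beta\in(0,\varepsilon/2)$ by $\cos\beta=\cos(\varepsilon/2)/\cos(\rho/2)$. Then $\rho<r(\alpha)$ if and only if $\alpha<\beta$. In that case,

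$$\kappa_{r(\alpha)}(\rho)^{-2}=1-\frac{\cos^2\beta}{\cos^2\alpha}=\frac{\sin^2\beta-\sin^2\alpha}{\cos^2\alpha}.$$

With $b=\sin\beta$ and the substitution $v=\sin\alpha$, the contribution of this point is

$$\frac2\pi\int_0^\beta\big(\kappa_{r(\alpha)}(\rho)+\kappa_{r(\alpha)}(\rho)^{-1}\big)\cos^2\alpha\,d\alpha
=\frac2\pi\int_0^b\frac{1+b^2-2v^2}{\sqrt{b^2-v^2}}\,dv=1 .$$

The last equality uses $\int_0^b(b^2-v^2)^{-1/2}dv=\pi/2$ and $\int_0^bv^2(b^2-v^2)^{-1/2}dv=\pi b^2/4$. Tonelli's theorem now gives

$$p\,h(W)\le p\,\mu(W)+\mu(\{0<f<\varepsilon\})\le p\,\mu(W)+\mu(W_\varepsilon)-\mu(W),$$

which is (3). ∎

Because (3) holds for all compact sets, it extends to products without loss.

**Lemma 2.** *Let $\mathcal U$ be a family of subsets of $\mathcal M$, and let $Z\subset SO(3)^M$ be compact. If $Z$ meets every $J$-torus for every $J\in\mathcal U$, then $\mu(Z_\varepsilon)\ge\mathbb P_p(\mathcal U)$ for all $\varepsilon\in(0,\pi)$.*

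*Proof.* Let $B_1,\dots,B_M,S_1,\dots,S_M$ be independent random subsets of $SO(3)$. Each $B_k$ is a closed ball of radius $\varepsilon$ with uniform center. Each $S_k$ is a random geodesic with probability $p$, and a uniform point otherwise. Define

$$q_k:=\mathbb P\big(Z\text{ meets }S_1\times\dots\times S_k\times B_{k+1}\times\dots\times B_M\big).$$

Then $q_0=\mu(Z_\varepsilon)$. To compare $q_{k-1}$ with $q_k$, condition on all factors except the $k$-th. Let $W$ be the set of $k$-th coordinates of those points of $Z$ whose other coordinates lie in these factors. The set $W$ is compact. The two conditional probabilities are $\mu(W_\varepsilon)$ and $(1-p)\mu(W)+p\,h(W)$. Lemma 1 gives $q_{k-1}\ge q_k$.

Finally, $S_1\times\dots\times S_M$ is a $J$-torus, where $J$ contains each index independently with probability $p$. Hence $q_M\ge\mathbb P_p(\mathcal U)$. ∎

**Remark 3.** Meeting a set with random subspaces after a topological argument is the Borsuk–Ulam–Crofton method of [14]. Combining inequalities along geodesics with well-chosen weights is in the spirit of Kloeckner and Kuperberg [16]. The additional feature of (3) is that it is sharp at every radius and can be applied one coordinate at a time.

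### B. The Lower Bound

The topological input is a form of the classical cup-length argument. We state it so that it also applies to graphs with cycles. Set $z_0:=I_3$.

**Lemma 3.** *Let $E_k:[0,T]\times SO(3)^M\to SO(3)$, $k\in\mathcal M$, be continuous. Suppose that*

$$E_k(0,z)=C_k\,z_{k'}^T\,z_k$$

*for constants $C_k\in SO(3)$ and indices $k'\in\{0,\dots,k-1\}$. Then every $J$-torus contains a point $z$ such that $E_k(T,z)$ is a half-turn for all $k\in J$.*

*Proof.* Let $\mathbb T$ be a $J$-torus with $J\ne\emptyset$. We use cohomology with coefficients in $\mathbb Z_2$ and the relative cup product [17, Section 3.2]. Let $w$ be the nonzero class of $H^1(SO(3))$. For $k\in J$, let $a_k\in H^1(\mathbb T)$ be the class of the $k$-th circle factor. For all other indices, put $a_k=0$. Then $a_k^2=0$ and $\prod_{k\in J}a_k\ne0$.

Along the $l$-th circle of $\mathbb T$, the map $E_k(0,\cdot)$ traces a geodesic if $l\in\{k,k'\}$, and is constant otherwise. By homotopy invariance,

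$$b_k:=E_k(T,\cdot)^*w=a_k+a_{k'} .$$

Multiply these classes in increasing order of $k\in J$. Each $a_{k'}$ is either zero or already a factor of the partial product. Hence $\prod_{k\in J}b_k=\prod_{k\in J}a_k\neq0$.

Let $O_k\subset\mathbb T$ be the open set on which $E_k(T,\cdot)$ is not a half-turn. The complement of the half-turns in $SO(3)$ is an open ball. Thus $b_k$ vanishes on $O_k$, and so comes from $H^1(\mathbb T,O_k)$. If the sets $O_k$, $k\in J$, covered $\mathbb T$, the product $\prod_{k\in J}b_k$ would come from $H^{|J|}(\mathbb T,\mathbb T)=0$. This is a contradiction. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold. Consider any continuous observer, any time $T\ge0$ and any increasing family $\mathcal U$. There is a compact set of configurations, of measure at least $\mathbb P_p(\mathcal U)$, for each of which some offset measurement yields $\mathcal L(T)\in\mathcal U$.*

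*Proof.* Let $\hat Q_k(t;z)$ be the relative estimate produced from $Y^z$, and put

$$E_k(t,z):=\hat Q_k(t;z)^TY_k^z(t).$$

By Definition 1, these maps satisfy the hypotheses of Lemma 3 with $k'=0$ and $C_k=\hat Q_k(0)^T$. Define

$$Z:=\bigcup_{J\in\mathcal U}\{z:\ E_k(T,z)\text{ is a half-turn for all }k\in J\}.$$

This set is compact. By Lemma 3, it meets every $J$-torus with $J\in\mathcal U$. Lemma 2 gives $\mu(Z_\varepsilon)\ge\mathbb P_p(\mathcal U)$.

Let $x\in Z_\varepsilon$. Choose $z\in Z$ with $d(x,z)\le\varepsilon$, and a corresponding $J\in\mathcal U$. The measurement $Y^z$ is admissible for $x$. Under this measurement, every $k\in J$ satisfies

$$\theta_k(T)\ge d\big(\hat Q_k(T;z),Y_k^z(T)\big)-d\big(Y_k^z(T),Q_k(T)\big)\ge\pi-\varepsilon .$$

Thus $J\subset\mathcal L(T)$, and $\mathcal L(T)\in\mathcal U$. ∎

**Remark 4.** The offset may depend on $x$, $T$ and $\mathcal U$. Taking $\mathcal U=\{J:|J|\ge m\}$ shows that the worst-case number of lost edges stochastically dominates $\operatorname{Bin}(N-1,p)$. Since $\mathcal L(0)$ already has law $\mathbb P_p$, no continuous observer can improve on the initial distribution of lost edges.

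**Remark 5.** The proof also applies without noise. Suppose that, under exact measurements, each $\theta_k(T)$ is a $\Lambda$-Lipschitz function of the configuration. Then $\{k:\theta_k(T)\ge\pi-\Lambda\varepsilon\}\in\mathcal U$ for every $x\in Z_\varepsilon$, hence with probability at least $\mathbb P_p(\mathcal U)$.

### C. An Optimal Observer

We keep the observer structure of [1],

$$\dot{\hat R}_i=\hat R_i[\omega_i-k_R\hat R_i^T\sigma_i]^\times,\qquad k_R>0, \tag{6}$$

and choose the correcting terms recursively from the root:

$$\sigma_1=0,\qquad \sigma_i=\sigma_j+\hat R_i\,\psi(Y_k^T\hat Q_k). \tag{7}$$

Each agent needs only $\hat R_j$ and $\sigma_j$ from its parent, but the terms $\sigma_j$ must be relayed without delay. This observer is continuous and has no auxiliary states. The relay decouples the edges, each of which then runs a filter of the complementary type [18].

**Theorem 2.** *Let Assumptions 1–3 hold. For the observer (6)–(7), with any initial estimates and any admissible measurement:*

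*(i) $\mathcal L(t)\subset\mathcal L(0)$ for all $t\ge0$;*

*(ii) $\limsup_{t\to\infty}\theta_k(t)\le\varepsilon$ for every $k\notin\mathcal L(0)$, uniformly over the admissible measurements.*

*Consequently, for every $T\ge0$ and every increasing $\mathcal U$, the configurations for which some admissible measurement yields $\mathcal L(T)\in\mathcal U$ lie in a set of measure $\mathbb P_p(\mathcal U)$.*

*Proof.* Fix an edge and omit the index $k$. Put $\Theta:=Q^T\hat Q$ and $F:=Y^T\hat Q$. Then $\Theta$ has angle $\theta$, and $d(\Theta,F)\le\varepsilon$. From (6) and (7),

$$\dot{\hat Q}=-[\omega_j]^\times\hat Q+\hat Q[\omega_i]^\times-k_R\hat Q[\psi(F)]^\times .$$

The true relative attitude $Q$ satisfies the same equation without the last term. Therefore

$$\dot\Theta=\Theta[\omega_i]^\times-[\omega_i]^\times\Theta-k_R\Theta[\psi(F)]^\times .$$

Since $\operatorname{tr}\Theta=1+2\cos\theta$, taking traces gives

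$$\frac{d}{dt}\cos\theta=k_R\,\psi(\Theta)^T\psi(F).$$

Represent $\Theta$ and $F$ by unit quaternions $(q_0,q)$ and $(y_0,y)$, with signs chosen so that

$$q_0=\cos(\theta/2),\qquad q_0y_0+q^Ty\ge\cos(\varepsilon/2).$$

Then $\psi(\Theta)=2q_0q$ and $\psi(F)=2y_0y$.

Suppose that $\varepsilon<\theta<\pi-\varepsilon$. The triangle inequality on $\mathbb S^3$ gives $y_0\ge\cos\frac{\theta+\varepsilon}2>0$. Since $y_0\le1$, we also have $q^Ty\ge\cos\frac\varepsilon2-\cos\frac\theta2>0$. Hence

$$\frac{d}{dt}\cos\theta\ \ge\ 4k_R\cos\frac\theta2\,\cos\frac{\theta+\varepsilon}2\,\Big(\cos\frac\varepsilon2-\cos\frac\theta2\Big)>0 . \tag{8}$$

If $\theta(0)<\pi-\varepsilon$, it follows that $\theta(t)\le\max\{\theta(0),\varepsilon\}<\pi-\varepsilon$ for all $t$. This proves (i).

The lower bound in (8) does not depend on the measurement, and it is bounded away from zero on compact subsets of $(\varepsilon,\pi-\varepsilon)$. This proves (ii).

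Finally, (i) shows that $\mathcal L(T)\in\mathcal U$ implies $\mathcal L(0)\in\mathcal U$. The rotations $\hat Q_k(0)^Tx_k$ are independent and uniform. By (1), the event $\mathcal L(0)\in\mathcal U$ has measure $\mathbb P_p(\mathcal U)$. ∎

**Corollary 1.** *Under Assumptions 1–3, the largest outer measure of the robust basin of a continuous observer is*

$$\Big(1-\frac{\varepsilon+\sin\varepsilon}{\pi}\Big)^{N-1}. \tag{9}$$

*Proof.* Apply Theorem 1 to the family of nonempty sets, at each integer time $T$. This gives compact sets $C_T$ whose complements have measure at most $(1-p)^M$. The robust basin is contained in

$$\bigcup_n\bigcap_{T\ge n}\big(SO(3)^M\setminus C_T\big).$$

This is an increasing union of sets of measure at most $(1-p)^M$, which proves the upper bound. By Theorem 2, the robust basin of (6)–(7) contains $\{x:\mathcal L(0)=\emptyset\}$, which has measure $(1-p)^M$. ∎

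### D. Graphs with Cycles

Redundant measurements cannot remove the obstruction. Let the graph be any connected graph, with every edge measured to within $\varepsilon$. Definition 1 is read as before: the estimates produced from exact measurements depend continuously on time and on the initial relative attitudes. Fix any spanning tree, and let $\mathcal L(t)$ be the set of its lost edges.

**Theorem 3.** *Under Assumptions 2 and 3, on any connected graph and for any spanning tree, the conclusion of Theorem 1 holds with $\mathbb P_{p(\varepsilon/2)}$ in place of $\mathbb P_{p(\varepsilon)}$.*

*Proof.* Number the edges of the spanning tree in order of depth. For edge $k$, let $k'<k$ be the edge joining its parent end to the next agent toward the root, with $k'=0$ if its parent end is the root. Use the coordinates $x_k:=R_1(0)^TR_i(0)$, where $i$ is the child end of edge $k$. These coordinates again have law $\mu$.

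Every initial relative attitude in the graph has the form $x_l^Tx_k$, with $x_0=I_3$. If $d(x,z)\le\varepsilon/2$, then $d(x_l^Tx_k,z_l^Tz_k)\le\varepsilon$. Hence the exact measurements of $z$ are admissible for $x$ on all edges of the graph.

Define $E_k$ and $Z$ as in the proof of Theorem 1, using these measurements. Now $E_k(0,z)=\hat Q_k(0)^Tz_{k'}^Tz_k$, so Lemma 3 applies. Lemma 2 gives $\mu(Z_{\varepsilon/2})\ge\mathbb P_{p(\varepsilon/2)}(\mathcal U)$. The last step of the proof of Theorem 1 is unchanged. ∎

**Remark 6.** By concavity, $p(\varepsilon/2)\ge p(\varepsilon)/2$. Running (6)–(7) on the spanning tree achieves $p(\varepsilon)$ there. Cycles can thus gain at most a factor of two in this probability.

## V. APPLICATION TO GRADIENT AND SWITCHED OBSERVERS

### A. Permanent Failure of the Gradient Observer

The smooth observer of [1] is (6) with

$$\sigma_i=-\sum_{j\text{ adjacent to }i}\psi\big(A\hat R_jY_{ji}\hat R_i^T\big). \tag{10}$$

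Here $Y_{ji}=Y_{ij}^T$ is the measurement of $R_j^TR_i$, and $A$ is symmetric with eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$.

We use two facts from [1, Theorem 1 and its proof], valid on a tree under exact measurements and bounded angular velocities. First,

$$V:=\sum_{k\in\mathcal M}\operatorname{tr}\big(A(I_3-\bar R_k)\big)$$

is nonincreasing. Second, every solution converges to the finite set on which each $\bar R_k$ is either $I_3$ or a half-turn about an eigenvector of $A$.

For this observer, the offset can be chosen independently of time.

**Theorem 4.** *Let Assumptions 1–3 hold, with bounded angular velocities, and let $1\le m\le M$. For the observer (6), (10), there is a compact set of configurations, of measure at least $\mathbb P(\operatorname{Bin}(M,p)\ge m)$, for each of which a single offset measurement yields*

$$\liminf_{t\to\infty}\theta_k(t)\ge\pi-\varepsilon$$

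*on at least $m(\lambda_1+\lambda_2)/(\lambda_2+\lambda_3)$ edges.*

*Proof.* Let $V(t;z)$ be the value of $V$ along the solution with configuration $z$ and exact measurements. Along this solution, $\bar R_k$ is conjugate to the matrix $E_k(t,z)$ from the proof of Theorem 1.

All terms of $V$ are nonnegative. A half-turn with unit axis $v$ contributes $2(\operatorname{tr}A-v^TAv)$, which lies between $2(\lambda_1+\lambda_2)$ and $2(\lambda_2+\lambda_3)$. By Lemma 3, the compact set

$$Z^T:=\{z:\ V(T;z)\ge2m(\lambda_1+\lambda_2)\}$$

meets every $J$-torus with $|J|\ge m$. These sets decrease with $T$. By compactness, their intersection $Z$ also meets every such torus. Lemma 2 gives $\mu(Z_\varepsilon)\ge\mathbb P(\operatorname{Bin}(M,p)\ge m)$.

For $z\in Z$, the errors $\bar R_k$ converge to one point of the finite limit set. If that point has $n$ half-turns, then $2n(\lambda_2+\lambda_3)\ge2m(\lambda_1+\lambda_2)$. For any $x$ with $d(x,z)\le\varepsilon$, the measurement $Y^z$ is admissible. The triangle inequality gives the claim on those $n$ edges. ∎

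**Remark 7.** The same offsets are harmless to the hybrid observer of [1]. Under the hypotheses of [1, Theorem 2], that observer converges from every configuration when the measurements are exact. Since $Y^z$ is exact for $z$, it achieves $\limsup_{t\to\infty}\theta_k(t)\le\varepsilon$ on every edge, for every configuration and every offset.

### B. The Number of Continuous Modes

Suppose that a supervisor knows the configuration and selects one continuous observer from a finite list, once, before the measurement errors are chosen. Let $K(N,\varepsilon)$ be the least number of continuous observers, all with the same given initial estimates, whose robust basins cover $SO(3)^M$.

The usual topological tool for such counts is the Lusternik–Schnirelmann category (see [19]), which grows only linearly in $N$ for $SO(3)^M$. A fixed noise level makes the count exponential.

**Theorem 5.** *There is an absolute constant $c$ such that, under Assumptions 1–3,*

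$$(1-p)^{-(N-1)}\ \le\ K(N,\varepsilon)\ \le\ c\,N\ln N\,(1-p)^{-(N-1)} .$$

*Proof.* The lower bound follows from Corollary 1 and subadditivity.

For the upper bound, fix $y\in SO(3)^M$. On the time interval $[0,1]$, run (6) with constant $\sigma_i$. Then

$$\hat R_i(1)=\exp(-k_R[\sigma_i]^\times)\,\hat R_i(0)\,\Phi_i(1).$$

The exponential map is onto $SO(3)$, so the constants can be chosen to give $\hat Q_k(1)=\Phi_j(1)^Ty_k\Phi_i(1)$ for all $k$. Then $\theta_k(1)=d(x_k,y_k)$. For $t\ge1$, use (7). This defines a continuous observer. By Theorem 2, its robust basin contains the open ball of radius $\pi-\varepsilon$ about $y$.

It remains to cover $SO(3)^M$ with such balls, which we do by the standard random covering argument. Put $\eta:=1/(10M)$, and take an $\eta$-net with at most $(c_1M)^{3M}$ points, where $c_1$ is absolute. A uniform center lies at distance less than $\pi-\varepsilon-\eta$ from a given net point with probability

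$$q=\big(1-p(\varepsilon+\eta)\big)^M .$$

The derivative of $\ln(1-p(\cdot))$ is bounded on $[0,\pi/2+1/10]$. Hence $q\ge c_2(1-p)^M$ for an absolute constant $c_2>0$.

With $K$ independent centers, the probability that some net point has no such center is at most $(c_1M)^{3M}e^{-Kq}$. This is less than one as soon as $K>3M\ln(c_1M)/q$. For a successful choice of centers, the open balls of radius $\pi-\varepsilon$ cover $SO(3)^M$. ∎

**Remark 8.** The selection therefore takes $(N-1)\log_2\frac1{1-p}+O(\log N)$ bits. For fixed $\varepsilon$, this is linear in $N$, like the number of switching variables in [1]. Theorem 5 concerns a single selection made before the errors are chosen. It does not bound the number of modes of an observer that switches repeatedly, or that selects its mode from a stored measurement.

## VI. NUMERICAL ILLUSTRATION

The table evaluates (9), the largest robust basin of any continuous observer on a tree. The entries come from the closed formula and involve no simulation.

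| $\varepsilon$ | $p$ | $N=10$ | $N=100$ | $N=1000$ |
|---|---|---|---|---|
| $0.1^\circ$ | $0.00111$ | $0.990$ | $0.896$ | $0.329$ |
| $1^\circ$ | $0.0111$ | $0.904$ | $0.331$ | $1.4\times10^{-5}$ |
| $5^\circ$ | $0.0555$ | $0.598$ | $3.5\times10^{-3}$ | $1.6\times10^{-25}$ |

With exact measurements, the smooth observer of [1] converges with probability one for every $N$. With $1000$ agents and errors of one degree, every continuous observer can be forced, at any prescribed time, to be wrong by at least $179^\circ$ on an average of about eleven edges.

## VII. CONCLUSIONS

On a tree, the best worst-case behavior of a continuous attitude observer is that of independent edge failures with probability $(\varepsilon+\sin\varepsilon)/\pi$. No choice of gains, auxiliary states or centralized processing improves on this law, and a simple relayed observer attains it. The null set left by the continuous design of [1] thus becomes most of the configuration space under worst-case errors once $N\varepsilon$ is large, and the same is true of every continuous replacement.

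Two questions remain open. For graphs with cycles, our bounds leave a factor of two between $p(\varepsilon/2)$ and $p(\varepsilon)$. We also do not know whether the exact law can be attained with gains independent of $N$ when the corrections cannot be relayed instantaneously.
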